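\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmin}{\lambda_{\min}}
\newcommand{\Lmax}{\lambda_{\max}}
\newcommand{\RK}{\textsc{RK}}
\newcommand{\AsyRK}{\textsc{AsyRK}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for the\\ Asynchronous Parallel Randomized Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu, Wright, and Sridhar on linear
convergence of the asynchronous randomized Kaczmarz algorithm. One induction
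shows that, in a suitable ordering of random vectors, each residual dominates
a fixed multiple of its predecessor. All conclusions of the theorem follow
with their original constants, and one of its three steplength conditions is
not needed.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have rows $a_1^T,\dotsc,a_m^T$ of unit length, and
let $b\in\R^m$ be such that the system
\begin{equation}\label{eq:problem}
Ax=b
\end{equation}
is solvable. A step of the randomized Kaczmarz (\RK) method draws a row index
$i$ uniformly and replaces $x$ by $x-(a_i^Tx-b_i)a_i$. Expanding a square
shows that this reduces the squared distance to the solution set by
$\|Ax-b\|^2/m$ on average, and linear convergence follows \citep{Strohmer09}.

In the asynchronous method \AsyRK{} of \citet{LWS14}, several processors work
on one shared vector, so the step applied to $x_j$ has been computed from an
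older iterate $x_{k(j)}$. With $r_j:=Ax_j-b$, the same expansion now contains
the correlation $\E(r_j^Tr_{k(j)})$, which has to be bounded below. The
original proof does so by writing $x_j-x_{k(j)}$ as a sum of earlier steps,
each with a delay of its own, and estimating them one by one.

We obtain the bound without estimating $x_j-x_{k(j)}$. The residuals are
combinations, with deterministic coefficients, of one orthogonal family of
random vectors. Comparing coefficients gives an ordering $\succeq$, in which
\[
r_{j+1}\succeq q\,r_j\succeq0
\]
for an explicit $q\in(0,1)$. Vectors with nonnegative coefficients have a
nonnegative inner product, so this relation supplies every correlation bound
that the theorem requires.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:alg}
recalls the algorithm. The results are stated in Section~\ref{sec:main} and
proved from first principles in Appendix~\ref{sec:proofs}.
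Section~\ref{sec:cmp} compares the argument with previous ones,
Section~\ref{sec:ext} considers other update and delay models, and
Section~\ref{sec:concl} concludes.

\subsection*{Notation and Assumption}

Our symbols agree with those of \citet{LWS14}.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_t$ is the $t$th coordinate vector,
  and $P_t:=e_te_t^T$.
\item $\mathrm{supp}(a_i)$ is the set of positions where $a_i$ is nonzero,
  $\theta_i$ is its size, and $\mu:=\max_i\theta_i$.
\item $\Lmin$ and $\Lmax$ are the least and greatest positive eigenvalues of
  $A^TA$.
\item $x_j^*$ is the solution of \eqref{eq:problem} nearest to $x_j$. As
  $x_j-x_j^*$ is orthogonal to the null space of $A$, we have
  $\|r_j\|^2\ge\Lmin\|x_j-x_j^*\|^2$.
\end{itemize}

\begin{assumption}\label{ass}
System \eqref{eq:problem} is consistent, and $\|a_i\|=1$ for $i=1,\dotsc,m$.
\end{assumption}

\section{Related Work}\label{sec:related}

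\citet{LWS14} combined \RK{} with the lock-free scheme of \citet{Niu11}. The
algorithm, the conclusions in Section~\ref{sec:main}, and the device of
bounding the ratio of successive expected residuals are theirs. We also keep
their final step, which uses monotonicity of the expected error to pass from
$x_{k(j)}$ to $x_j$. We know of no other proof of their theorem.

Most analyses of related methods control the gap between the current iterate
and the one that was read. \citet{Avron15} do this for randomized
Gauss--Seidel, \citet{Coleman26} adapts their argument to residual-weighted
sampling, and \citet{CarsonMa26} cover distributed memory, using orthogonality
of martingale differences to estimate the gap. General tools of this kind
include the perturbed iterates of \citet{Mania17}, the Lyapunov function of
\citet{Peng16}, and the sequence lemmas of \citet{FJ23}.

The closest work in method is that of \citet{Arjevani20} on delayed stochastic
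gradient descent for quadratics. They diagonalize the Hessian and express the
error as a linear combination of the initial error and the noise terms, as we
do. Their delay is constant, their noise is independent with bounded variance,
and they bound the size of the coefficients by locating the roots of a
polynomial. Similar representations are standard for stochastic delay
equations \citep{Appleby07}. \citet{Sahu20} diagonalize the mean recursion of
a different asynchronous solver for \eqref{eq:problem}.

We use the signs of the coefficients, an idea that comes from oscillation
theory. It is classical that $c_{j+1}=c_j-hc_{j-\tau}$, with $h>0$, has
positive solutions exactly when $h\le\tau^\tau/(\tau+1)^{\tau+1}$
\citep{Erbe89,Ladas89}. Positive fundamental solutions are also a familiar
tool for proving stability under variable delays \citep{Berezansky09}. Our
induction is the elementary nonoscillation argument for such scalar equations.
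The contribution here is to run it on the random residuals themselves, where
it yields the second-moment inequalities directly.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} lists the updates of all processors in the order in which
they reach memory. Update $j$ changes one coordinate, using the iterate
$x_{k(j)}$ that its processor read earlier. For some integer $\tau\ge1$, the
read times satisfy
\begin{equation}\label{eq:delay}
\max\{0,\,j-\tau\}\le k(j)\le j.
\end{equation}
As in the analysis of \citet{LWS14}, the only randomness is in the indices
$i(j)$ and $t(j)$, and the schedule $k(0),k(1),\dotsc$ is an arbitrary fixed
sequence obeying \eqref{eq:delay}. Random schedules are treated in
Section~\ref{sec:ext}.

\begin{algorithm}[ht]
\caption{\AsyRK{} \citep{LWS14}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A$, $b$, a starting point $x_0$, and a steplength $\gamma>0$.
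\FOR{$j=0,1,2,\dotsc$}
\STATE Independently of earlier draws, draw $i=i(j)$ uniformly from
  $\{1,\dotsc,m\}$ and then $t=t(j)$ uniformly from $\mathrm{supp}(a_i)$.
\STATE Set $s_j:=\gamma\,\theta_iP_ta_i\,(a_i^Tx_{k(j)}-b_i)$ and
  $x_{j+1}:=x_j-s_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

A step computed from old data may correct an error that has already been
removed, and so overshoot. The second steplength bound below rules this out in
the mean: it keeps $\gamma\Lmax/m$ under the oscillation threshold quoted in
Section~\ref{sec:related}. The first bound ensures that the progress made
outweighs the sampling noise.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, fix $\rho>1$ and put
$\psi:=\mu+2\Lmax\tau\rho^\tau/m$. If the steplength $\gamma>0$ obeys
\begin{equation}\label{eq:gamma}
\gamma\le\frac1\psi,\qquad
\gamma\le\frac{m(\rho-1)}{2\Lmax\rho^{\tau+1}},
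\end{equation}
then for every $j\ge0$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:ratio}
\rho^{-1}\,\E\|Ax_j-b\|^2\le\E\|Ax_{j+1}-b\|^2\le\rho\,\E\|Ax_j-b\|^2
\end{equation}
and
\begin{equation}\label{eq:rate}
\E\|x_j-x_j^*\|^2\le
\left(1-\frac{\Lmin\gamma}{m}(2-\gamma\psi)\right)^j\|x_0-x_0^*\|^2.
\end{equation}
\end{theorem}

This is Theorem~1 of \citet{LWS14} without its additional hypothesis
\begin{equation}\label{eq:third}
\gamma\le m\sqrt{\frac{\rho-1}{\rho^\tau(m\alpha^2+\Lmax^2\tau\rho^\tau)}},
\qquad\text{where }\alpha:=\max_{i,t}\|A\theta_iP_ta_i\|.
\end{equation}
We also record the two consequences drawn in that paper. The first gives a
rate that is uniform over delays up to order $m/\Lmax$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let $2e\Lmax(\tau+1)\le m$, and take
$\rho=1+2e\Lmax/m$ and $\gamma=1/\psi$. Then
\[
\E\|x_j-x_j^*\|^2\le
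\left(1-\frac{\Lmin}{m(\mu+1)}\right)^j\|x_0-x_0^*\|^2.
\]
\end{corollary}

The original corollary is printed with $\rho=1+2e\Lmax(\tau+1)/m$. We use the
value that appears in the first line of its proof, for which
$\rho^{\tau+1}\le e$. The second consequence is a bound in probability.

\begin{theorem}\label{thm:prob}
In the setting of Corollary~\ref{cor}, let $x_0\ne x_0^*$, $\epsilon>0$, and
$0<\eta<1$. Then $\mathbb{P}(\|x_j-x_j^*\|^2\le\epsilon)\ge1-\eta$ whenever
\[
j\ge\frac{m(\mu+1)}{\Lmin}
\left|\log\frac{\|x_0-x_0^*\|^2}{\eta\epsilon}\right|.
\]
\end{theorem}

All three statements are proved in Appendix~\ref{sec:proofs}.

\section{Comparison}\label{sec:cmp}

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both end by iterating a one-step
contraction, which is not counted among the inductions.}\label{tab}
\medskip
\begin{tabular}{|l|cc|}
\hline
 & \citet{LWS14} & this paper\\
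\hline
steplength conditions & 3 & 2\\
inductions & 2 & 1\\
expansions of $x_j-x_{k(j)}$ into earlier steps & 2 & 0\\
greatest age of an iterate in a one-step estimate & $2\tau$ & $\tau$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the differences. The original proof establishes the
two sides of \eqref{eq:ratio} by separate inductions and needs both of them
for \eqref{eq:rate}. Along the way it estimates six terms, two of which are
sums over the delay window involving the nested delays $k(d)$,
$k(j)\le d<j$. Here these sums do not arise. In the residual bound the delayed
term has a favorable sign and is discarded, and in the error bound it is read
off from the ordering. In particular, \eqref{eq:rate} no longer depends on
\eqref{eq:ratio}. The only additional tools are an eigenbasis of $AA^T$ and
the orthogonality of martingale differences.

The general frameworks in Section~\ref{sec:related} apply to nonlinear
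problems, and some allow inconsistent reads; our argument does neither. They
still require an estimate of the gap, however, and their results have
different hypotheses and constants from Theorem~\ref{thm:main}.

The omitted condition \eqref{eq:third} does not follow from \eqref{eq:gamma}.
Take the orthogonal matrix $A=I-\frac2n\mathbf{1}\mathbf{1}^T$ with $n\ge4$,
where $\mathbf{1}$ is the all-ones vector, so that $m=\mu=n$, $\Lmax=1$, and
$\alpha=n-2$. For $\tau=1$ and $\rho=1+4/n^2$, the largest steplength allowed
by \eqref{eq:gamma} is asymptotic to $1/n$, whereas the right side of
\eqref{eq:third} is asymptotic to $2n^{-3/2}$.

\section{Extension to Other Update and Delay Models}\label{sec:ext}

The proof uses the form of $s_j$ only through the two moment relations
\eqref{eq:moments} below. The full Kaczmarz step
$s_j=\gamma a_i(a_i^Tx_{k(j)}-b_i)$, written to memory as one update,
satisfies them with $1$ in place of $\mu$. Theorem~\ref{thm:main} therefore
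holds for that method with the same substitution.

The theorem also holds for a random schedule that obeys \eqref{eq:delay} and
is independent of all the sampled indices: condition on the schedule, and
average \eqref{eq:ratio} and \eqref{eq:rate}. In practice delays can depend on
the samples \citep{Sun17}. No proof can cover that case with the same
constants.

\begin{proposition}\label{prop}
If $k(j)$ may depend on the indices drawn before iteration $j$, then
\eqref{eq:rate} can fail even though Assumption~\ref{ass}, \eqref{eq:delay},
\eqref{eq:gamma}, and \eqref{eq:third} all hold.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The convergence theorem for \AsyRK{} reduces to the single relation
$r_{j+1}\succeq qr_j\succeq0$, which expresses that the mean dynamics do not
oscillate. The resulting proof recovers both residual bounds and the linear
rate under weaker hypotheses, with no summation over the delay window.

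\appendix
\section{Proofs}\label{sec:proofs}

Write $\E_j$ for expectation conditional on the indices drawn before iteration
$j$; these determine $x_0,\dotsc,x_j$. Every random vector below takes
finitely many values. For random vectors $y,z$ in $\R^m$ let
$\ip{y}{z}:=\E(y^Tz)$. We abbreviate $k(j)$ to $k$ and set
\[
R_j:=\E\|r_j\|^2,\quad D_j:=\E\|x_j-x_j^*\|^2,\quad
B:=\frac{\gamma}{m}AA^T,\quad h:=\frac{\gamma\Lmax}{m},\quad
q:=1-h\rho^\tau.
\]

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
In this notation the bounds \eqref{eq:gamma} read
$\gamma\psi=\gamma\mu+2\tau(1-q)\le1$ and $2(1-q)\le1-\rho^{-1}$. Hence
$0<q<1$, and Bernoulli's inequality gives
\begin{equation}\label{eq:q}
q\ge q^2\ge\rho^{-1},\qquad 2q^\tau-\gamma\mu\ge2-\gamma\psi>0.
\end{equation}
Averaging over $t(j)$ and then over $i(j)$, we find
\begin{equation}\label{eq:moments}
\E_js_j=\frac{\gamma}{m}A^Tr_k,\qquad
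\E_j\|s_j\|^2=\frac{\gamma^2}{m}\sum_{i=1}^m\theta_i(r_k)_i^2
\le\frac{\gamma^2\mu}{m}\|r_k\|^2.
\end{equation}
Put $\xi_0:=r_0$ and $\xi_{j+1}:=r_{j+1}-\E_jr_{j+1}$. Since
$r_{j+1}=r_j-As_j$, we have
\begin{equation}\label{eq:rec}
r_{j+1}=r_j-Br_k+\xi_{j+1}.
\end{equation}

\medskip\noindent\emph{The ordering.}
Let $u_1,\dotsc,u_m$ be an orthonormal basis of eigenvectors of $B$, and
consider the random vectors
\[
(u_\ell^T\xi_d)\,u_\ell,\qquad 1\le\ell\le m,\quad d\ge0.
\]
They are pairwise orthogonal under $\ip{\cdot}{\cdot}$. For different $\ell$
this holds pointwise. For different $d$ it holds because each $\xi_d$ with
$d\ge1$ has conditional mean zero given the earlier ones. Write $y\succeq z$
if $y-z$ is a finite combination of these vectors with nonnegative
deterministic coefficients. This relation is transitive and is preserved by
sums and nonnegative multiples. Summing over $\ell$ shows that
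$\xi_d\succeq0$. Moreover,
\begin{equation}\label{eq:order}
y,z\succeq0\quad\Longrightarrow\quad
\ip{y}{z}\ge0\quad\text{and}\quad hy\succeq By\succeq0,
\end{equation}
because the family is orthogonal and $B$ multiplies each of its members by a
number in $[0,h]$.

\medskip\noindent\emph{The induction.}
We claim that, for all $j\ge0$,
\begin{equation}\label{eq:key}
r_{j+1}\succeq q\,r_j\succeq0.
\end{equation}
Suppose this is known for all indices less than $j$. Together with
$r_0=\xi_0\succeq0$ and \eqref{eq:delay}, it gives
\begin{equation}\label{eq:stale}
r_j\succeq q^{j-k}r_k\succeq q^\tau r_k\succeq0.
\end{equation}
Thus $\rho^\tau r_j\succeq r_k$ by \eqref{eq:q}, and \eqref{eq:rec} and
\eqref{eq:order} yield
\[
r_{j+1}\succeq r_j-Br_k\succeq r_j-hr_k\succeq(1-h\rho^\tau)\,r_j=q\,r_j.
\]
So \eqref{eq:key} and \eqref{eq:stale} hold for every $j$.

\medskip\noindent\emph{The residual bounds.}
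By \eqref{eq:order} and \eqref{eq:key},
\[
R_{j+1}-q^2R_j=\ip{r_{j+1}-qr_j}{r_{j+1}+qr_j}\ge0.
\]
As $q^2\ge\rho^{-1}$, this proves the left inequality in \eqref{eq:ratio} for
all $j$, and hence $R_k\le\rho^\tau R_j$. Next, $\ip{r_j}{Br_k}\ge0$ by
\eqref{eq:order}, so \eqref{eq:moments} and
$\|As_j\|^2\le\Lmax\|s_j\|^2$ give
\[
R_{j+1}=R_j-2\ip{r_j}{Br_k}+\E\|As_j\|^2
\le R_j+h\gamma\mu R_k\le(1+h\rho^\tau)R_j\le\rho R_j.
\]
Here we used $\gamma\mu\le1$ and $h\rho^\tau\le\rho-1$, both from
\eqref{eq:gamma}. This proves \eqref{eq:ratio}.

\medskip\noindent\emph{The rate.}
By \eqref{eq:order} and \eqref{eq:stale}, $\ip{r_j}{r_k}\ge q^\tau R_k$.
Using \eqref{eq:moments} with $A(x_j-x_j^*)=r_j$, and then \eqref{eq:q}, we
obtain
\begin{align*}
D_{j+1}\le\E\|x_j-s_j-x_j^*\|^2
&\le D_j-\frac{2\gamma}{m}\ip{r_j}{r_k}+\frac{\gamma^2\mu}{m}R_k\\
&\le D_j-\frac{\gamma}{m}(2-\gamma\psi)R_k.
\end{align*}
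In particular $(D_j)$ is nonincreasing, so $R_k\ge\Lmin D_k\ge\Lmin D_j$ and
\[
D_{j+1}\le\left(1-\frac{\Lmin\gamma}{m}(2-\gamma\psi)\right)D_j.
\]
The factor is nonnegative, since $\gamma(2-\gamma\psi)\le1/\psi\le1$ and
$\Lmin\le\operatorname{tr}(A^TA)=m$. Iterating gives \eqref{eq:rate}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}
\begin{proof}
We have $\rho^{\tau+1}\le\exp(2e\Lmax(\tau+1)/m)\le e$, and so
$1\le\psi\le\mu+1$. The right side of the second bound in \eqref{eq:gamma}
equals $e/\rho^{\tau+1}\ge1\ge\gamma$. Theorem~\ref{thm:main} therefore
applies, with $\gamma(2-\gamma\psi)=1/\psi\ge1/(\mu+1)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:prob}}
\begin{proof}
For the stated $j$, Corollary~\ref{cor} gives
$D_j\le D_0\exp\bigl(-j\Lmin/(m(\mu+1))\bigr)\le\eta\epsilon$. Now apply
Markov's inequality.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop}}
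\begin{proof}
Let $A$ be the fourth Kronecker power of the $4\times4$ matrix
$\frac12\mathbf{1}\mathbf{1}^T-I$. It is an orthogonal matrix of order $256$
with entries $\pm1/16$ and $A\mathbf{1}=\mathbf{1}$, so each row has $120$
negative entries. Here $m=\mu=256$, $\Lmin=\Lmax=1$, and $\alpha=16$. Take
\[
b=0,\quad x_0=\mathbf{1}/16,\quad\tau=1,\quad\rho=3/2,\quad\gamma=1/512.
\]
Then $x_j^*=0$, $D_0=1$, $h=2^{-17}$, and $\gamma\psi=\frac12+3h<1$. The other
two upper bounds on $\gamma$ exceed $\frac12$. With $p:=1-3h/2$, the estimate
\eqref{eq:rate} would give
\[
D_2\le(p+3h^2)^2\le p^2+6h^2.
\]

Whenever $k=k(j)$ is determined by the earlier draws, \eqref{eq:moments}
remains valid. For this matrix it holds with equality, so
\[
\E_j\|x_{j+1}\|^2=\|x_j\|^2-2h\,x_j^Tx_k+\tfrac h2\|x_k\|^2.
\]
Always taking $k(1)=1$ therefore gives $D_2=p^2$. Instead, take $k(1)=0$ if
the entry of $A$ sampled at iteration $0$ is negative, and $k(1)=1$ otherwise.
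The first event has probability $15/32$, and on it $s_0=-\gamma e_{t(0)}$ and
$x_0^Ts_0=-16h$. On this event the change increases $\E_1\|x_2\|^2$ by
\[
-2h\,x_1^Ts_0+\tfrac h2\bigl(\|x_0\|^2-\|x_1\|^2\bigr)
=-h\,x_0^Ts_0+\tfrac{3h}{2}\|s_0\|^2\ge16h^2.
\]
Hence $D_2\ge p^2+\frac{15}{2}h^2$, and \eqref{eq:rate} fails at $j=2$.
\end{proof}

\begin{thebibliography}{16}

\bibitem[Appleby and Riedle(2007)]{Appleby07}
J.~A.~D. Appleby and M.~Riedle.
\newblock Geometric Brownian motion with delay: mean square characterisation.
\newblock arXiv:math/0703837, 2007.

\bibitem[Arjevani et~al.(2020)]{Arjevani20}
Y.~Arjevani, O.~Shamir, and N.~Srebro.
\newblock A tight convergence analysis for stochastic gradient descent with
delayed updates.
\newblock \emph{Algorithmic Learning Theory}, 2020. arXiv:1806.10188.

\bibitem[Avron et~al.(2015)]{Avron15}
H.~Avron, A.~Druinsky, and A.~Gupta.
\newblock Revisiting asynchronous linear solvers: Provable convergence rate
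through randomization.
\newblock \emph{Journal of the ACM}, 62(6):51:1--51:27, 2015.

\bibitem[Berezansky and Braverman(2009)]{Berezansky09}
L.~Berezansky and E.~Braverman.
\newblock New stability conditions for linear difference equations using
Bohl--Perron type theorems.
\newblock arXiv:0906.3239, 2009.

\bibitem[Carson and Ma(2026)]{CarsonMa26}
E.~Carson and Y.~Ma.
\newblock Asynchronous Jacobi and randomized Gauss--Seidel methods in shared
and distributed memory: A unified convergence-rate analysis.
\newblock arXiv:2609.15605, 2026.

\bibitem[Coleman(2026)]{Coleman26}
E.~Coleman.
\newblock Residual-weighted randomized Jacobi: Sharpened bounds via residual
concentration and asynchronous extension.
\newblock arXiv:2606.01232, 2026.

\bibitem[Erbe and Zhang(1989)]{Erbe89}
L.~H. Erbe and B.~G. Zhang.
\newblock Oscillation of discrete analogues of delay equations.
\newblock \emph{Differential and Integral Equations}, 2(3):300--309, 1989.

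\bibitem[Feyzmahdavian and Johansson(2023)]{FJ23}
H.~R. Feyzmahdavian and M.~Johansson.
\newblock Asynchronous iterations in optimization: New sequence results and
sharper algorithmic guarantees.
\newblock \emph{Journal of Machine Learning Research}, 24, 2023.
arXiv:2109.04522.

\bibitem[Ladas et~al.(1989)]{Ladas89}
G.~Ladas, Ch.~G. Philos, and Y.~G. Sficas.
\newblock Sharp conditions for the oscillation of delay difference equations.
\newblock \emph{Journal of Applied Mathematics and Simulation},
2(2):101--111, 1989.

\bibitem[Liu et~al.(2014)]{LWS14}
J.~Liu, S.~J. Wright, and S.~Sridhar.
\newblock An asynchronous parallel randomized Kaczmarz algorithm.
\newblock arXiv:1401.4780, 2014.

\bibitem[Mania et~al.(2017)]{Mania17}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.
Jordan.
\newblock Perturbed iterate analysis for asynchronous stochastic optimization.
\newblock \emph{SIAM Journal on Optimization}, 27(4):2202--2229, 2017.

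\bibitem[Niu et~al.(2011)]{Niu11}
F.~Niu, B.~Recht, C.~R\'e, and S.~J. Wright.
\newblock Hogwild!: A lock-free approach to parallelizing stochastic gradient
descent.
\newblock \emph{NIPS}, pages 693--701, 2011.

\bibitem[Peng et~al.(2016)]{Peng16}
Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin.
\newblock ARock: An algorithmic framework for asynchronous parallel coordinate
updates.
\newblock \emph{SIAM Journal on Scientific Computing}, 38(5), 2016.
arXiv:1506.02396.

\bibitem[Sahu et~al.(2020)]{Sahu20}
A.~N. Sahu, A.~Dutta, A.~Tiwari, and P.~Richt\'arik.
\newblock On the convergence analysis of asynchronous SGD for solving
consistent linear systems.
\newblock arXiv:2004.02163, 2020.

\bibitem[Strohmer and Vershynin(2009)]{Strohmer09}
T.~Strohmer and R.~Vershynin.
\newblock A randomized Kaczmarz algorithm with exponential convergence.
\newblock \emph{Journal of Fourier Analysis and Applications}, 15:262--278,
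2009.

\bibitem[Sun et~al.(2017)]{Sun17}
T.~Sun, R.~Hannah, and W.~Yin.
\newblock Asynchronous coordinate descent under more realistic assumptions.
\newblock arXiv:1705.08494, 2017.

\end{thebibliography}
\end{document}
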